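\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\mA}{\mathbf A}
\newcommand{\mC}{\mathbf C}
\newcommand{\mH}{\mathbf H}
\newcommand{\mI}{\mathbf I}
\newcommand{\mJ}{\mathbf J}
\newcommand{\mM}{\mathbf M}
\newcommand{\mN}{\mathbf N}
\newcommand{\vb}{\mathbf b}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Characterization of the Fisher Information Spectra of Stationary Scalar Finitely Dependent Noise, with Application to Posterior Cram\'er-Rao Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the Fisher information spectra of stationary scalar finitely dependent noises with finite variance and bounded Fisher information. A pair consisting of a power spectrum $S$ and a Fisher spectrum $f$ occurs if and only if $S$ is a positive cosine polynomial, $f$ is even, integrable and lower semicontinuous, and $f-1/S$ either vanishes identically or dominates $|R(e^{i\theta})|^2$ for a nonzero real polynomial $R$. The degree of $R$ fixes the required range of dependence to within one step. If $\deg S\le l$ and $\deg R\le l-1$, the pair is realized by an $l$-dependent noise, and every non-Gaussian $l$-dependent noise with all moments finite admits an $R$ of degree at most $l$. Such a noise therefore attains the Gaussian worst case at no more than $l$ frequencies. In contrast, every positive, even, integrable, lower semicontinuous function is the Fisher spectrum of a white one-dependent noise. Thus, even for a scalar linear system with such noise, the posterior Cram\'er-Rao bound need not admit an exact Schur complement recursion of any finite order.
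\end{abstract}

\noindent{\bf keywords:} Posterior Cram\'er-Rao bounds; finitely dependent noise; Fisher information; spectral density; hard-core model; sensor selection

\section{Introduction}\label{s1}
Measurement errors in tracking and navigation are often dependent over a few sampling intervals and independent over longer ones. The usual performance benchmark in these applications is the posterior Cram\'er-Rao bound (PCRB) of Van Trees \cite{VT}, which obeys a Riccati-like recursion when the noise samples are independent \cite{TMN}. Wang and Shen \cite{WS} extended the recursion to finitely correlated, possibly non-Gaussian noise. Their formula is approximate, since it truncates the conditional densities to a finite past, and finite dependence does not imply a finite Markov order. This raises a prior question: \emph{what structure does finite dependence actually impose on the Fisher information?} For the covariance the answer is simple, as the power spectrum $S$ must be a trigonometric polynomial. We ask for the corresponding answer for the spectrum $f$ of the Fisher information matrix, and for the pair $(S,f)$.

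Earlier results are of two kinds. The first is the inequality $f\ge 1/S$, the spectral form of the fact that Gaussian noise is least favorable \cite{PSQ}; see \cite{SMN} for a related moment bound. The second consists of calculations for particular models. For autoregressive and other invertible linear transformations of independent variables, the information is the Gaussian one multiplied by a constant \cite{SK,PPM}. For compound Gaussian processes, the term belonging to the mean is again proportional to the inverse spectrum \cite{DAF}. Processes of finite Markov order are treated in \cite{RLMB}, and their information matrices for a shift are banded. It is also known that a flat power spectrum can hide complicated dependence \cite{RC}, and that finitely dependent processes need not be sliding functions of independent variables \cite{HL}. We are not aware of an earlier description of the set of attainable Fisher spectra.

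In this paper, we give that description for stationary scalar noise with finite variance and bounded Fisher information. Finite dependence forces two properties: $f$ is lower semicontinuous, and, unless the noise is Gaussian, $f$ touches $1/S$ at only finitely many frequencies and to finite order. We show that it forces nothing else. The proof constructs a noise whose two spectra are exactly the prescribed ones. It combines dither with vanishing characteristic function \cite{Sch}, the hard-core partition function behind Shearer's measure \cite{Sh,SS}, the missing information identity \cite{Lo} and a covariance estimate of F\"ollmer \cite{Fo}. The definitions are in Section \ref{s2}, and the main results and their consequences for the PCRB are in Section \ref{s3}. Section \ref{s4} evaluates two examples and Section \ref{s5} concludes. The proofs are collected in the Appendix.

\section{Preliminaries}\label{s2}
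\subsection{Problem Formulation}
Throughout, $\Lambda$ is a finite interval of integers. A \emph{noise} is a strictly stationary real sequence $v=(v_k)_{k\in\Z}$ with the following properties.
\begin{enumerate}
\item It has zero mean and finite variance.
\item Each $v_\Lambda$ has a density $p_\Lambda\in W^{1,1}(\R^\Lambda)$, and the score $\sigma^\Lambda=-\nabla\ln p_\Lambda(v_\Lambda)$ has a finite covariance matrix $\mJ_\Lambda=\mJ_\Lambda(v)$.
\item The Fisher information is bounded: $\sup_{\Lambda\ni0}(\mJ_\Lambda)_{00}<\infty$.
\end{enumerate}
A noise is \emph{$l$-dependent} if $(v_k)_{k\le0}$ and $(v_k)_{k>l}$ are independent, and \emph{finitely dependent} if this holds for some $l$. This implies the pairwise independence beyond lag $l$ that is assumed in \cite{WS}.

We write $\av{F}=\frac1{2\pi}\int_{-\pi}^{\pi}F(\theta)\,d\theta$ and $\hat h(\theta)=\sum_k h_ke^{ik\theta}$. The power spectrum $S$ and the covariance matrix $\mC$ satisfy $\mC_{jk}=Ev_jv_k=\av{e^{i(j-k)\theta}S}$. The noise is \emph{white} if $S$ is constant. For a real polynomial $R$, the symbol $|R|^2$ stands for the function $|R(e^{i\theta})|^2$.

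A \emph{test function} is a smooth function of finitely many coordinates that is bounded together with its gradient. Integration by parts gives $E[\sigma_k^\Lambda g(v_\Lambda)]=E[\partial_kg(v_\Lambda)]$ for such $g$. Hence $\sigma_k^\Lambda$ is an $L^2$-bounded martingale in $\Lambda$. It converges as $\Lambda\uparrow\Z$, and the limits form a centered stationary sequence $\sigma$ with
\begin{equation}\label{ibp}
E[\sigma_k\,g(v)]=E[\partial_kg(v)].
\end{equation}
By a cutoff argument, (\ref{ibp}) also holds for any smooth $g$ of finitely many coordinates with $g(v),\nabla g(v)\in L^2$.

If $v$ is finitely dependent, $\sigma$ has a spectral density $f$ (Lemma \ref{Lnec}). We call it the \emph{Fisher spectrum}:
\[
\lim_{\Lambda\uparrow\Z}(\mJ_\Lambda)_{jk}=E\sigma_j\sigma_k=\av{e^{i(j-k)\theta}f}.
\]
Spectra are functions on the circle, identified when they agree almost everywhere (a.e.). ``Lower semicontinuous'' means having such a version, with $+\infty$ allowed. When point values are needed we use the largest such version, $\lim_{r\downarrow0}\operatorname{ess\,inf}_{|\theta'-\theta|<r}f(\theta')$. This version lies above a continuous function everywhere if it does so a.e.

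\subsection{Posterior Cram\'er-Rao Bounds}
To see how $f$ enters estimation, consider the system
\begin{equation}\label{sys}
x_{k+1}=ax_k+w_k,\qquad z_k=x_k+v_k .
\end{equation}
Here $|a|<1$, the $w_k$ are independent $N(0,q)$ variables with $q>0$, and $x$ is stationary and independent of $v$. Let $\mA_\Lambda$ be the inverse covariance matrix of $x_\Lambda$, which is tridiagonal, and let $f_x=|e^{i\theta}-a|^2/q$. With $N$ sensors whose noises are independent copies of $v$, the posterior information matrix of $x_\Lambda$ is
\[
\mH_\Lambda=\mA_\Lambda+N\mJ_\Lambda .
\]
The PCRB for $x_k$ is $(\mH_\Lambda^{-1})_{kk}$. The choice $\Lambda=[0,k]$ gives the filtering bound, and $\Lambda\uparrow\Z$ gives the steady-state smoothing bound. We take $N=1$ unless stated otherwise.

We say that the PCRB has a \emph{Schur complement recursion of finite order} if the off-diagonal blocks $((\mH_\Lambda)_{ij})_{i<k\le j}$ have rank bounded uniformly in $\Lambda$ and $k$. This holds for banded information matrices, such as those underlying \cite{TMN,WS}. It also holds for those obtained by state augmentation, that is, by eliminating auxiliary variables from a positive definite block tridiagonal matrix with blocks of bounded size. Indeed, the rank of an off-diagonal block of a positive definite matrix is preserved by inversion and does not increase on passing to a principal submatrix.

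\section{Main results}\label{s3}
For a positive $S$, define the \emph{order of contact} between $f$ and the Gaussian value $1/S$ by
\[
\nu(S,f)=\min\{\deg R:\ R\ne0\text{ is a real polynomial and } f-1/S\ge|R|^2\text{ a.e.}\},
\]
with $\min\emptyset=\infty$. Thus $\nu=0$ means that $f-1/S$ is bounded away from zero.

\begin{theorem}\label{T1}
A pair $(S,f)$ consists of the power spectrum and the Fisher spectrum of a finitely dependent noise if and only if
\begin{enumerate}
\item $S$ is a strictly positive cosine polynomial;
\item $f$ is even, integrable and lower semicontinuous;
\item either $f=1/S$ or $\nu(S,f)<\infty$.
\end{enumerate}
A finitely dependent noise has $f=1/S$ if and only if it is Gaussian.
\end{theorem}

The power spectrum of an $l$-dependent noise has degree at most $l$. The next theorem gives the corresponding restriction on $f$.

\begin{theorem}\label{T2}
Let $l\ge1$.
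\begin{enumerate}
\item Let $(S,f)$ satisfy conditions 1 and 2 of Theorem \ref{T1}, with $\deg S\le l$ and $\nu(S,f)\le l-1$. Then some $l$-dependent noise has spectra $(S,f)$. For any $\eta>0$, it can be chosen to have smooth positive densities $p_\Lambda$ and to differ from a Gaussian noise by at most $\eta$ in every coordinate.
\item Every non-Gaussian $l$-dependent noise with all moments finite has $\nu(S,f)\le l$.
\item Some non-Gaussian $l$-dependent noise with all moments finite has $\nu(S,f)=l$, and $f=1/S$ at exactly $l$ frequencies.
\end{enumerate}
\end{theorem}

These theorems are proved in Sections \ref{pT2a}--\ref{pT1}.

\begin{remark}
Among non-Gaussian noises with all moments finite, the least range of dependence that realizes a given pair lies between $\max\{\deg S,\nu\}$ and $\max\{\deg S,\nu+1\}$. We do not determine which pairs with $\nu=l$ are realized at range exactly $l$. Theorem \ref{T1} is not affected by this borderline case.
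\end{remark}

Two corollaries describe the rigid side and the flexible side of the characterization.

\begin{corollary}\label{C1}
A non-Gaussian finitely dependent noise satisfies $f(\theta)=1/S(\theta)$ at only finitely many frequencies. If it is $l$-dependent and has all moments finite, there are at most $l$ of them.
\end{corollary}

\begin{corollary}\label{C2}
A function is the Fisher spectrum of a finitely dependent noise if and only if it is even, integrable, lower semicontinuous and strictly positive. Every such function is the Fisher spectrum of a white one-dependent noise.
\end{corollary}

We now return to the system (\ref{sys}). The following formula is familiar for Gaussian noise, and it remains valid when $f$ is discontinuous or unbounded.

\begin{proposition}\label{P1}
If $v$ is a finitely dependent noise, then
\[
\lim_{\Lambda\uparrow\Z}(\mH_\Lambda^{-1})_{00}=\Big\langle\frac1{f_x+Nf}\Big\rangle .
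\]
\end{proposition}

Theorem \ref{T1} thus describes all steady-state smoothing bounds that finitely dependent measurement noise can produce in (\ref{sys}). The last two corollaries concern recursive computation.

\begin{corollary}\label{C3}
There is a white one-dependent noise, with unit variance, smooth positive densities and all moments finite, for which the PCRB of (\ref{sys}) has no Schur complement recursion of finite order.
\end{corollary}

\begin{corollary}\label{C4}
Let $1=\mu_0=\mu_1\le\mu_2\le\cdots$ be bounded and let $0<\epsilon<1$. There is a white one-dependent noise of unit variance whose filtering information $J_k=1/(\mH_{[0,k]}^{-1})_{kk}$ satisfies $(1-\epsilon)J_k'\le J_k\le(1+\epsilon)J_k'$ for all $k\ge0$, where
\[
J_0'=1+\frac{1-a^2}{q},\qquad J_{k+1}'=\mu_{k+1}+\frac1{q+a^2/J_k'} .
\]
\end{corollary}

The proofs are in Sections \ref{pT1}--\ref{pC}.

\begin{remark}
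In Corollary \ref{C4}, a stationary noise produces the bound of a sensor whose precision improves according to an arbitrary bounded schedule. All statements here concern the PCRB itself. We make no claim that an estimator attains it.
\end{remark}

\section{Numerical Examples}\label{s4}
Both examples are evaluated in closed form.

\subsection{Example 1}
Let $S=1.04+0.4\cos\theta$, the spectrum of a moving average with coefficients $1$ and $0.2$ as in the first example of \cite{WS}. Let $K\subset[-\pi,\pi]$ be a symmetric, closed, nowhere dense set of positive measure. Theorems \ref{T1} and \ref{T2} give the following table.
\begin{center}
\begin{tabular}{lcl}
\hline
$f-1/S$ on $[-\pi,\pi]$ & $\nu$ & realized by\\ \hline
$1+\mathbf 1_{\{|\theta|<\pi/2\}}$ & $0$ & a one-dependent noise\\
$1+\mathbf 1_{K^c}$ & $0$ & a one-dependent noise\\
$1+\mathbf 1_{K}$ & $0$ & no finitely dependent noise\\
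$\theta^{2d}$, $d=1,2,\dots$ & $d$ & a $(d+1)$-dependent noise\\
$\exp(-1/\theta^2)$ & $\infty$ & no finitely dependent noise\\
$\mathbf 1_{\{|\theta|<\pi/2\}}$ & $\infty$ & no finitely dependent noise\\ \hline
\end{tabular}
\end{center}
The third row fails because $\mathbf 1_K$ has no lower semicontinuous version. The last row is an instance of Corollary \ref{C1}: a finitely dependent noise cannot be least favorable on one band and more informative on another.

\subsection{Example 2}
Take $a=0$, $q=1$, $S=1$ and $f=2+|\theta|$. This pair is realized by a one-dependent noise. By Proposition \ref{P1}, its smoothing bound with $N$ sensors is
\[
\frac1{N\pi}\ln\Big(1+\frac{N\pi}{1+2N}\Big).
\]
Gaussian noise with the same covariance gives $1/(1+N)$.
\begin{center}
\begin{tabular}{lccccc}
\hline
$N$ & 1 & 5 & 10 & 29 & 30\\ \hline
$f=2+|\theta|$ & 0.2281 & 0.0565 & 0.0291 & 0.01025 & 0.00991\\
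Gaussian & 0.5000 & 0.1667 & 0.0909 & 0.03333 & 0.03226\\ \hline
\end{tabular}
\end{center}
A selection rule that requires the bound to be at most $0.01$ asks for $30$ sensors in the first case and $99$ in the second.

\section{Conclusions}\label{s5}
We have characterized the power and Fisher spectra of stationary scalar finitely dependent noise with finite variance and bounded Fisher information. Finite dependence restricts how the Fisher spectrum can touch its Gaussian lower bound. Above that bound it imposes only lower semicontinuity, already at range one. Exact Schur complement recursions for the PCRB therefore need assumptions beyond finite dependence. The borderline case $\nu=l$ at fixed range, vector noise, and cross-dependent process and measurement noise remain for future work.

\section{Appendix}\label{s6}
A real polynomial $R(z)=\sum_{i=0}^dr_iz^i$ acts on sequences by $(Rx)_k=\sum_ir_ix_{k+i}$. For a matrix $\mM$, let $\|\mM\|$ be its operator norm, and let
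\[
\|\mM\|_\alpha=\sup_{j,k}|\mM_{jk}|e^{\alpha|j-k|},\qquad\text{so that}\qquad\|\mM\|\le\|\mM\|_\alpha\sum_{j\in\Z}e^{-\alpha|j|}.
\]
For a polynomial $P$ of degree $m$, define vectors $\vb_k$ by $\vb_k^Tx=(Px)_k$, and put
\[
\mM_\Lambda(P)=\sum_{k:\,[k,k+m]\subset\Lambda}\vb_k\vb_k^T .
\]
The entries of $\mM_\Lambda(P)$ are bounded by $\av{|P|^2}$ and converge to the Fourier coefficients of $|P|^2$ as $\Lambda\uparrow\Z$.

\begin{lemma}\label{Lnec}
Let $v$ be a finitely dependent noise.
\begin{enumerate}
\item The sequence $\sigma$ has an even, integrable, lower semicontinuous spectral density $f$.
\item $S$ is strictly positive and $f\ge1/S$, with equality a.e.\ if and only if $v$ is Gaussian.
\item Let $g$ be a test function, or a polynomial if all moments are finite. Then
\[
Q_g(z)=\sum_k\Big(E[v_kg(v)]-\sum_j\mC_{kj}E[\partial_jg(v)]\Big)z^k
\]
is a Laurent polynomial, and $f-1/S\ge c|Q_g|^2$ a.e.\ for some $c>0$. If $v$ is not Gaussian, then $Q_g\ne0$ for some test function $g$.
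\end{enumerate}
\end{lemma}

\begin{proof}
Let $u_0=g(v)-Eg(v)$, and let $u_k$ be its shifts. By finite dependence, $u$ has a trigonometric polynomial $S_u$ as spectral density. By (\ref{ibp}), the cross spectrum $B_u$ of $\sigma$ and $u$ is also a trigonometric polynomial. If $F$ is the spectral measure of $\sigma$, that of $\sigma-u$ is
\begin{equation}\label{Tu}
F-T_u\frac{d\theta}{2\pi},\qquad T_u=2\operatorname{Re}B_u-S_u .
\end{equation}
This measure is nonnegative and has mass $E(\sigma_0-u_0)^2$. Test functions are dense in $L^2$, so the mass tends to zero along some sequence $u^{(n)}$. It follows that $F$ has no singular part, that its density satisfies $f\ge T_{u^{(n)}}$ a.e., and that $T_{u^{(n)}}\to f$ in $L^1$. Thus $f=\sup_nT_{u^{(n)}}$ a.e., which proves 1.

By (\ref{ibp}), $E\sigma_jv_k=\delta_{jk}$, so the cross spectrum of $\sigma$ and $v$ is $1$. The Cauchy--Schwarz inequality for spectral densities gives $fS\ge1$ a.e. Hence $1/S$ is integrable, and the trigonometric polynomial $S$ has no zero.

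The sequence $y=v-\mC\sigma$ has spectral density $S^2(f-1/S)$. The coefficients of $Q_g$ are the covariances $E[y_ku_0]$, and only finitely many are nonzero. Therefore
\[
|Q_g|^2\le S^2(f-1/S)\,S_u\quad\text{a.e.},
\]
which is the inequality in 3.

Finally, $f=1/S$ is equivalent to $y=0$, and by density this is equivalent to $Q_g=0$ for all test functions. Gaussian noise satisfies $Q_g=0$ by Gaussian integration by parts. Conversely, if $y=0$, then (\ref{ibp}) with $g=e^{it\cdot x}$ shows that $\chi(t)=Ee^{it\cdot v}$ satisfies $\partial_k\chi=-(\mC t)_k\chi$. So $v$ is Gaussian.
\end{proof}

The next lemma is quoted from \cite{Fo}; see also \cite[Section 8.2]{Ge}.

\begin{lemma}\label{LF}
Consider a law on a finite product of compact intervals, with a positive continuous density with respect to a product probability measure. Let $\mN$ be a nonnegative symmetric matrix with row sums less than one. Suppose that, for $j\ne i$, changing coordinate $j$ changes the conditional law of coordinate $i$ given the others by at most $\mN_{ij}$ in total variation. Then, for continuous functions $g,g'$,
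\[
|\operatorname{Cov}(g,g')|\le\sum_{i,j}\operatorname{osc}_i(g)\Big(\sum_{n\ge0}\mN^n\Big)_{ij}\operatorname{osc}_j(g'),
\]
where $\operatorname{osc}_i$ is the largest oscillation in coordinate $i$.
\end{lemma}

Call a noise \emph{$(K,\alpha)$-regular} if every $p_\Lambda$ is smooth and positive, and $\|\nabla^2\ln p_\Lambda(x)\|_\alpha\le K$ for all $\Lambda$ and $x$. For a smooth positive density with finite variance and bounded log-Hessian, the score grows at most linearly. The information matrix is then finite and equals $-E\nabla^2\ln p_\Lambda$.

\begin{lemma}\label{Lblur}
Let $Y\in\R^\Lambda$ have a smooth positive density $p$ with $\|\nabla^2\ln p\|_\alpha\le K$ everywhere. Let the variables $e_j$ be independent of each other and of $Y$, with $|e_j|\le\beta$. Then $X=Y+(Re)_\Lambda$ has a smooth positive density $\tilde p$, and
\begin{equation}\label{louis}
\nabla^2\ln\tilde p(x)=E[\nabla^2\ln p(Y)\mid X=x]+\Gamma(x),
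\end{equation}
where $\Gamma(x)=\operatorname{Cov}(\nabla\ln p(Y)\mid X=x)$. There are $\beta_*>0$ and $K_*$, depending only on $K,\alpha,R$, such that $\|\Gamma(x)\|_{\alpha/2}\le K_*\beta^2$ for all $x$ when $\beta\le\beta_*$.
\end{lemma}

\begin{proof}
Differentiating $\tilde p(x)=Ep(x-Re)$ twice gives (\ref{louis}), which is the identity of \cite{Lo}.

Given $X=x$, the vector $e$ has density proportional to $e^{W(e)}$ with respect to its product law, where $W(e)=\ln p(x-Re)$. For a constant $c=c(K,\alpha,R)$,
\[
|\partial_i\partial_jW|\le ce^{-\alpha|i-j|},\qquad
\operatorname{osc}_i\big[(\partial_j\ln p)(x-Re)\big]\le c\beta e^{-\alpha|i-j|}.
\]
Changing $e_j$ therefore changes the conditional log-density of $e_i$ by a function whose oscillation is at most $\mN_{ij}=4c\beta^2e^{-\alpha|i-j|}$. The same number bounds the change in total variation.

The norm $\sum_j|h_j|e^{\alpha|j|/2}$ is submultiplicative under convolution, and it is finite for $h_j=e^{-\alpha|j|}$. For small $\beta$, the sequence defining $\mN$ has norm at most $1/2$. Lemma \ref{LF} then bounds $|\Gamma_{jk}|$ by the term of index $j-k$ in a sequence of norm $O(\beta^2)$.
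\end{proof}

Fix $L\ge1$. For a finite set $I\subset\Z$, define the hard-core partition function
\[
Z_I(\zeta)=\sum_{F}\prod_{k\in F}\zeta_k ,
\]
where $F$ runs over the subsets of $I$ for which the intervals $[k,k+L]$, $k\in F$, are disjoint. The following estimates are standard \cite{Sh,SS}; we include the short proof.

\begin{lemma}\label{Lhc}
If $\rho=\max_k|\zeta_k|\le1/(32L)$, then $Z_I\ne0$, and $Z_I>0$ for real $\zeta$. The functions $\omega_k=\partial\ln Z_I/\partial\zeta_k$ satisfy
\[
|\omega_k-1|\le24L\rho,\qquad|\partial\omega_k/\partial\zeta_j|\le128L\,2^{-|j-k|/L}.
\]
\end{lemma}

\begin{proof}
First let $\zeta$ be complex with $\rho\le1/(8L)$. We show by induction on $|I|$ that $|Z_I/Z_{I\setminus k}-1|\le2\rho$ for $k\in I$. We have
\[
Z_I=Z_{I\setminus k}+\zeta_kZ_{I\setminus[k-L,k+L]}.
\]
The quotient $Z_{I\setminus k}/Z_{I\setminus[k-L,k+L]}$ is a product of at most $2L$ ratios covered by the induction hypothesis. Its modulus is at least $(1-2\rho)^{2L}\ge1/2$, which completes the induction. Nonvanishing and positivity follow.

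Since $\omega_k=Z_{I\setminus[k-L,k+L]}/Z_I$, we get $|\omega_k-1|\le(1-2\rho)^{-2L-1}-1\le24L\rho$. In particular $|\omega_k|\le4$, and Cauchy's estimate gives $|\partial_j\omega_k|\le64L$ for $\rho\le1/(16L)$.

If $I$ splits into two parts at distance greater than $L$, then $Z_I$ factorizes. Setting the other variables to zero, we see that each monomial in the Taylor series of $\ln Z_I$ has a support whose consecutive points are at distance at most $L$. Hence $\partial_j\omega_k$ vanishes at $\zeta=0$ to order at least $|j-k|/L-1$. The Schwarz lemma along the complex line through $\zeta$ gives the last bound.
\end{proof}

Now fix $l\ge1$ and a real polynomial $R$ of degree $d\le l-1$ with $R(0)\ne0$. Call $P$ \emph{admissible} if $P=RU$ for a real polynomial $U$, its degree $m$ is at least $l+1$, and all coefficients $c_0,\dots,c_L$ of $PR$ are nonzero, where $L=m+d$. The next lemma is the basic step of the construction. It adds approximately $|P|^2$ to the Fisher spectrum without increasing the range of dependence.

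\begin{lemma}\label{Lstep}
Let $Y$ be an $l$-dependent $(K,\alpha)$-regular noise with power spectrum $S_Y$, let $P$ be admissible, and let $t\in\{0,1\}$. There are $\lambda_*$ and $K^*$, depending only on $K,\alpha,R,P$, with the following property. For $\lambda\ge\lambda_*$, one can draw a sequence $e$ from a conditional law given $Y$ so that $X=Y+Re$ satisfies:
\begin{enumerate}
\item $X$ is an $l$-dependent noise with power spectrum $S_Y+s|R|^2$, and $|e_j|\le\beta$. The numbers $\beta$ and $s$ depend only on $R,P,\lambda$ and tend to zero as $\lambda\to\infty$.
\item If $|\Lambda|\le\deg P$, the $e_j$ entering $X_\Lambda$ are i.i.d.\ and independent of $Y$.
\item $X$ is $(K',\alpha')$-regular, with $K',\alpha'$ depending only on $K,\alpha,R,P,\lambda$.
\item For every $\Lambda$, we have $\mJ_\Lambda(X)\le\mJ_\Lambda(Y)+2\mM_\Lambda(P)$ and
\[
\|\mJ_\Lambda(X)-\mJ_\Lambda(Y)-t\mM_\Lambda(P)\|_{\alpha/2}\le K^*/\lambda .
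\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The reference law.} Under the reference law, the $e_j$ are i.i.d., independent of $Y$, and distributed as $\sum_{i=0}^L\xi_i/(\lambda c_i)$, where the $\xi_i$ are independent and uniform on $[-\pi,\pi]$. Let $\beta=\pi\sum_i1/(\lambda|c_i|)$, and let $s$ be the variance of $e_j$. The characteristic function of $e_j$ satisfies
\begin{equation}\label{kill}
E\exp(\sqrt{-1}\,n\lambda c_ie_j)=0\qquad(0\le i\le L,\ n\in\Z\setminus\{0\}).
\end{equation}
Put $\varepsilon=t\sqrt2/\lambda$, with $\lambda$ so large that $\varepsilon\le1/(32L)$, and define
\[
\phi_k=\lambda(PX)_k=\lambda(PY)_k+\lambda\sum_{i=0}^Lc_ie_{k+i},\qquad\zeta_k=\varepsilon\cos\phi_k .
\]

\emph{The tilted law.} For a finite set $I$, let $I^\circ=\{k:[k,k+L]\subset I\}$. Given $Y$, let $e_I$ have density $Z_{I^\circ}(\zeta)$ with respect to the reference law. This density is positive by Lemma \ref{Lhc}.

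In any term $\prod_{k\in F}\zeta_k$, a variable $e_j$ occurs in at most one factor. If it occurs, integrating it out annihilates the term by (\ref{kill}). So the densities have mass one and are consistent as $I$ varies. Kolmogorov's theorem gives a conditional law of $e$, and it commutes with shifts. The law of $Y$ is unchanged and $X$ is stationary.

For $\Lambda=[k_1,k_2]$, the vector $X_\Lambda$ involves $e_I$ with $I=[k_1,k_2+d]$. Here $I^\circ=[k_1,k_2-m]$, so $Z_{I^\circ}$ is a function of $X_\Lambda$ alone. Denote this function by $Z^\Lambda$. With $\tilde p_\Lambda$ as in Lemma \ref{Lblur}, we conclude that
\begin{equation}\label{dens}
X_\Lambda\text{ has density }\tilde p_\Lambda Z^\Lambda ,
\end{equation}
and that the conditional law of $Y_\Lambda$ given $X_\Lambda$ is the same as under the reference law. If $|\Lambda|\le m$, then $I^\circ$ is empty, which proves 2.

\emph{Range of dependence.} Let $\Lambda_1=[k_1,0]$ and $\Lambda_2=[l+1,k_2]$. The corresponding index sets are $I_1=[k_1,d]$ and $I_2=[l+1,k_2+d]$. Since $d\le l-1$, the site $l$ lies in neither. Any interval contained in $I_1\cup I_2$ therefore lies in one of the two sets, and
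\[
Z_{(I_1\cup I_2)^\circ}=Z^{\Lambda_1}(X_{\Lambda_1})\,Z^{\Lambda_2}(X_{\Lambda_2}).
\]
The vectors $X_{\Lambda_1}$ and $X_{\Lambda_2}$ are independent under the reference law, so they remain independent under the tilted law. Since $m\ge l+1$, the mean and the covariances up to lag $l$ are those of the reference law. This gives the power spectrum in 1.

\emph{Regularity.} The Hessian of $\ln\tilde p_\Lambda$ is controlled by Lemma \ref{Lblur}. Each $\zeta_k$ depends only on $x_k,\dots,x_{k+m}$ and has bounded derivatives. By the chain rule and Lemma \ref{Lhc}, the entries of $\nabla^2\ln Z^\Lambda$ are $O(2^{-|j-k|/L})$, uniformly in $\Lambda$ and $x$. This proves 3, and it shows that $X$ is a noise.

\emph{Information.} From now on, expectations refer to the tilted law. By (\ref{dens}), (\ref{louis}) and the invariance of the conditional law of $Y_\Lambda$,
\begin{equation}\label{Jid}
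\mJ_\Lambda(X)=\mJ_\Lambda(Y)-E\,\Gamma(X_\Lambda)-E\,\nabla^2\ln Z^\Lambda(X_\Lambda).
\end{equation}
Under the reference law, the phases $\phi_k$ are independent and uniform modulo $2\pi$. To see this, take a nonzero integer combination $\sum_kn_k\phi_k$ and the least $k$ with $n_k\ne0$. The variable $e_k$ appears in it with coefficient $n_k\lambda c_0$, so the corresponding Fourier coefficient vanishes by (\ref{kill}).

Under the tilted law, $(\phi_k)_{k\in I^\circ}$ therefore has density $Z=Z_{I^\circ}$ on the torus. Integration by parts on the torus gives
\[
-E\frac{\partial^2\ln Z}{\partial\phi_j\partial\phi_k}=\varepsilon^2E[\omega_j\omega_k\sin\phi_j\sin\phi_k].
\]
For $j\ne k$ this is zero, because $Z$, $\omega_j$ and $\omega_k$ are even in each phase. The marginal density of $\phi_k$ is $1+\varepsilon\cos\phi_k$, so $E\sin^2\phi_k=1/2$. By Lemma \ref{Lhc}, the value for $j=k$ is $\frac12\varepsilon^2(1+O(L\varepsilon))$. Hence
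\[
-E\,\nabla^2\ln Z^\Lambda=t\sum_{k\in I^\circ}\big(1+O(L/\lambda)\big)\vb_k\vb_k^T ,
\]
with absolute implied constants. We also have $\Gamma\ge0$ and $\|\Gamma\|_{\alpha/2}\le K_*\beta^2=O(\lambda^{-2})$. Substitution in (\ref{Jid}) proves 4.
\end{proof}

\subsection{Proof of Theorem \ref{T2}, part 1}\label{pT2a}
Choose $R$ of degree $d\le l-1$ with $f-1/S\ge|R|^2$. Removing the factors whose zeros are off the unit circle and multiplying by a small constant, we may assume that all zeros of $R$ lie on the circle. The case of constant $R$ is included.

Adding a layer by Lemma \ref{Lstep} changes the power spectrum. We therefore fix all the layers in advance, so that the power spectrum comes out exactly. Only afterwards do we choose which layers carry information.

\medskip\noindent\emph{Step 1: a family of noises with power spectrum $S$.}
Let $P_n=RU_n$, $n\ge1$, be any admissible polynomials with $\deg P_n\to\infty$. Fix $0<\delta\le1/8$ and put $\delta_n=\delta2^{-n}$. Choose $\bar s>0$ so small that, for $0\le s\le\bar s$,
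\[
S-s|R|^2\ge S/2,\qquad\frac{s}{S\,(S-s|R|^2)}\le\delta .
\]
The Gaussian noises with spectra $S-s|R|^2$ are $l$-dependent. They are $(K_0,\alpha_0)$-regular with constants independent of $s$. Indeed, with $b=\max S$, their covariance matrices satisfy
\[
\mC_\Lambda^{-1}=b^{-1}\sum_{n\ge0}(\mI-\mC_\Lambda/b)^n,\qquad\|\mI-\mC_\Lambda/b\|\le1-\frac{\min S}{2b},
\]
and the $n$th term vanishes at distance greater than $nl$ from the diagonal.

Choose $\lambda_1,\lambda_2,\dots$ successively. Lemma \ref{Lstep}, applied with $(K_{n-1},\alpha_{n-1})$, $P_n$ and $\lambda_n$, supplies constants $K_n^*,\beta_n,s_n$ and $(K_n,\alpha_n)$. We take $\lambda_n$ so large that the lemma applies and the following hold.
\begin{enumerate}
\item[(i)] $s_n\le\bar s2^{-n}$ and $\beta_n\le\beta_{n-1}/2$, where $\beta_0=\eta/\sum_i|r_i|$.
\item[(ii)] Every matrix with $\|\cdot\|_{\alpha_{n-1}/2}\le K_n^*/\lambda_n$ has operator norm at most $\delta_n$.
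\item[(iii)] Every Laurent series whose $j$th coefficient is bounded by $(K_n^*/\lambda_n)e^{-\alpha_{n-1}|j|/2}$ has modulus at most $\delta_n|R(z)R(1/z)|$ on the two circles $|z|=e^{\pm\alpha_{n-1}/4}$.
\item[(iv)] Lemma \ref{Lblur}, with constants $(K_{n-1},\alpha_{n-1})$ and $\beta=2\beta_n$, applies and gives $\|\Gamma\|\le\delta_n$.
\end{enumerate}
These choices do not depend on $s$ or on any $t\in\{0,1\}$.

Now set $s=\sum_ns_n\le\bar s$, and let $X^0$ be Gaussian with spectrum $S-s|R|^2$. Given $t_1,t_2,\dots\in\{0,1\}$, define the Markov chain $X^n=X^{n-1}+Re^n$ by Lemma \ref{Lstep}, with parameters $P_n,\lambda_n,t_n$. By (i), $X^n$ converges uniformly to a sequence $v$ with $|v_k-X_k^0|\le\eta$. The limit is stationary, centered and $l$-dependent, and its power spectrum is exactly $S$.

Fix $\Lambda$, and let $n$ be so large that $\deg P_j\ge|\Lambda|$ for all $j>n$. By part 2 of Lemma \ref{Lstep}, we have $v_\Lambda=X^n_\Lambda+(R\bar e)_\Lambda$, where the $\bar e_k$ involved are i.i.d., independent of $X^n$, and bounded by $2\beta_{n+1}$. By Lemma \ref{Lblur} and (iv), $v_\Lambda$ has a smooth positive density and $\|\mJ_\Lambda(v)-\mJ_\Lambda(X^n)\|\le\delta_{n+1}$. Letting $n\to\infty$ and using (ii), we obtain
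\begin{equation}\label{series}
\mJ_\Lambda(v)=\mJ_\Lambda(X^0)+\sum_{n\ge1}\big(t_n\mM_\Lambda(P_n)+\Delta_{n,\Lambda}\big),\qquad\|\Delta_{n,\Lambda}\|\le\delta_n ,
\end{equation}
where $\Delta_{n,\Lambda}=\mJ_\Lambda(X^n)-\mJ_\Lambda(X^{n-1})-t_n\mM_\Lambda(P_n)$.

Let $f_n$ be the Fisher spectrum of $X^n$, and suppose that
\begin{equation}\label{summ}
\sum_nt_n\av{|P_n|^2}<\infty .
\end{equation}
Then the entries of the terms in (\ref{series}) have a summable bound independent of $\Lambda$. So $v$ is a noise. By dominated convergence as $\Lambda\uparrow\Z$, the Fourier coefficients of its Fisher spectrum are the limits of those of $f_n$.

\medskip\noindent\emph{Step 2: the errors are small relative to $|R|^2$.}
Let $D_n=f_n-f_{n-1}-t_n|P_n|^2$. By part 4 of Lemma \ref{Lstep}, its Fourier coefficients obey the bound in (iii). Thus $D_n$ is holomorphic near the annulus $e^{-\alpha_{n-1}/4}\le|z|\le e^{\alpha_{n-1}/4}$.

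The power spectrum of $X^n$ is at most $S$. Lemmas \ref{Lnec} and \ref{Lstep} therefore give
\[
\frac1S\le f_n\le\frac1{S-s|R|^2}+2\sum_{j\le n}|R|^2|U_j|^2 .
\]
Hence $|D_n|$ is bounded on the unit circle by a multiple of $|R|^2$. All zeros of $R$ lie on that circle, so $D_n(z)/(R(z)R(1/z))$ is holomorphic near the annulus. By (iii) and the maximum principle, its modulus is at most $\delta_n$.

Consequently $\psi_n=(f_n-1/S)/|R|^2$ extends to an even continuous function that depends only on $t_1,\dots,t_n$, and
\begin{equation}\label{psi}
0\le\psi_0\le\delta,\qquad\big\|\psi_n-\psi_{n-1}-t_n|U_n|^2\big\|_\infty\le\delta_n .
\end{equation}
Note that $\sum_{j>n}\delta_j=\delta_n$.

\medskip\noindent\emph{Step 3: choice of the polynomials.}
We choose the $U_n$ so that every tail of the sequence $|U_n|^2$ is uniformly dense among the nonnegative even continuous functions. Such functions are uniform limits of functions $|U|^2$ with $U$ real, by Fej\'er summation and the Fej\'er--Riesz theorem.

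For $D\ge2d+l+1$, each of the $D+2d+1$ coefficients of $R^2U$ is a nonzero linear form in the $D+1$ coefficients of $U$. So any $U$ can be approximated in coefficient $\ell^1$-norm by polynomials $U'$ of any prescribed large degree with $RU'$ admissible. List a countable dense family of polynomials, each infinitely often, and let $U_n$ be such an approximation to the $n$th entry, within $1/n$ and of degree at least $n$.

\medskip\noindent\emph{Step 4: choice of the $t_n$.}
Put $\psi=(f-1/S)/|R|^2$ away from the zeros of $R$, and $\psi=1$ at those zeros. This function is even, lower semicontinuous and at least $1$. It is therefore the increasing limit of even continuous functions that are at least $1$. Subtracting $2^{-i}$ from the $i$th, we obtain even continuous functions
\[
1/2\le\gamma_1<\gamma_2<\cdots,\qquad\gamma_i\uparrow\psi .
\]
We construct $0=n_0<n_1<\cdots$, with $t_n=1$ exactly at $n_1,n_2,\dots$, such that
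\begin{equation}\label{ind}
\psi_{n_i}+\delta_{n_i}<\gamma_{i+1}\quad(i\ge0),\qquad\|\psi_{n_i}-\gamma_i\|_\infty\le1/i\quad(i\ge1).
\end{equation}
For $i=0$ this follows from (\ref{psi}), with $\delta_0=\delta$.

Suppose that $n_0,\dots,n_{i-1}$ are fixed. If all later $t_n$ were zero, then by (\ref{psi}) the $\psi_n$ would converge uniformly to an even continuous function $\psi^*<\gamma_i$. If instead we set $t_n=1$ at one later index $n$, keeping zeros before it, then
\[
\|\psi_n-\gamma_i\|_\infty\le\big\||U_n|^2-(\gamma_i-\psi^*)\big\|_\infty+\delta_{n-1}+\delta_n .
\]
By Step 3, there are arbitrarily large $n$ for which the right side is as small as we wish. Since $\min(\gamma_{i+1}-\gamma_i)>0$, one of them can serve as $n_i$.

By (\ref{psi}) and (\ref{ind}), $\sum_nt_n|U_n|^2\le\psi+1$. Multiplying by $|R|^2$ and integrating gives (\ref{summ}), because $f$ is integrable. By (\ref{ind}) and monotone convergence,
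\[
f_{n_i}=1/S+|R|^2\psi_{n_i}\longrightarrow f\quad\text{in }L^1 .
\]
Step 1 now shows that $v$ has Fisher spectrum $f$. \qed

\subsection{Proof of Theorem \ref{T2}, parts 2 and 3}\label{pT2b}
Let $v$ be non-Gaussian and $l$-dependent, with all moments finite. Gaussian laws are determined by their moments, so there is a least $n\ge3$ for which some joint cumulant $\kappa(j_1,\dots,j_n)$ of $v_{j_1},\dots,v_{j_n}$ is nonzero.

For $g=x_{j_2}\cdots x_{j_n}$, expand $E[v_kg(v)]$ according to the block containing $v_k$ in the moment-cumulant formula. The blocks of size two contribute $\sum_j\mC_{kj}E[\partial_jg(v)]$. Those of sizes $1$ and $3,\dots,n-1$ contribute nothing. Thus
\begin{equation}\label{cum}
Q_g(z)=\sum_k\kappa(k,j_2,\dots,j_n)z^k .
\end{equation}
The map $g\mapsto Q_g$ is linear, and shifting $g$ multiplies $Q_g$ by a power of $z$. Its image on polynomials is therefore a nonzero ideal of the principal ideal domain $\R[z,z^{-1}]$. Let $R=\sum_{i=0}^dr_iz^i$, with $r_0r_d\ne0$, generate this ideal. By Lemma \ref{Lnec}, $\nu\le d$. It remains to show that $d\le l$.

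Suppose that $d\ge l+1$. A real sequence $h$ with $Rh=0$ can take arbitrary values at $l+1$ consecutive sites. Since (\ref{cum}) is a multiple of $R$, every such $h$ satisfies
\begin{equation}\label{ann}
\sum_kh_k\,\kappa(k,j_2,\dots,j_n)=0\qquad\text{for all }j_2,\dots,j_n .
\end{equation}
A cumulant vanishes if its variables split into two independent groups. So there is a largest diameter $D$ of an index tuple with $\kappa\ne0$. Define
\[
H(y)=\sum_{j_3,\dots,j_n}\kappa(0,D,j_3,\dots,j_n)\,y_{j_3}\cdots y_{j_n}.
\]
By stationarity, the symmetry of $\kappa$ and the choice of $D$, this is a nonzero homogeneous polynomial of degree $n-2\ge1$ in $y_0,\dots,y_D$. By (\ref{ann}), $H(y+h)=H(y)$ whenever $Rh=0$.

If $D\le l$, take $h=-y$ on $[0,D]$; then $H(y)=H(0)=0$. If $D>l$, take $h=-y$ on $[1,l]$. The tuples contributing to $H(y+h)$ then contain $0$ and $D$ and avoid $[1,l]$, so their cumulants vanish by $l$-dependence. In both cases $H\equiv0$, a contradiction. This proves part 2.

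For part 3, let $v_k=G_k+\xi_k-\xi_{k+l}$, where the $G_k$ are standard Gaussian, the $\xi_k$ are uniform on $\{-1,1\}$, and all are independent. This is a non-Gaussian $l$-dependent noise with $S=1+|1-z^l|^2$. Its score is $\sigma^\Lambda=E[G_\Lambda\mid v_\Lambda]$, so $f\le1$. Thus
\[
0\le f-1/S\le|1-z^l|^2 ,
\]
and $f=1/S$ at the $l$th roots of unity. Every $R$ in the definition of $\nu$ vanishes at these points, so $\nu\ge l$. Part 2 gives $\nu=l$, and hence there are no other contact frequencies. \qed

\subsection{Proof of Theorem \ref{T1} and Corollaries \ref{C1}, \ref{C2}}\label{pT1}
Lemma \ref{Lnec} gives the necessity of the three conditions and the statement on Gaussian noise. Conversely, if $f=1/S$, take the Gaussian noise with spectrum $S$. If $\nu<\infty$, apply part 1 of Theorem \ref{T2} with $l=\max\{\deg S,\nu+1\}$. This proves Theorem \ref{T1}.

Each frequency with $f=1/S$ is a zero of a nonzero polynomial of degree $\nu$. So Corollary \ref{C1} follows from Theorem \ref{T1} and part 2 of Theorem \ref{T2}.

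In Corollary \ref{C2}, necessity follows from Lemma \ref{Lnec}. Conversely, a strictly positive lower semicontinuous $f$ has a positive minimum on the circle. The constant $S=2/\min f$ gives $\nu=0$, and Theorem \ref{T2} applies with $l=1$. \qed

\subsection{Proof of Proposition \ref{P1}}
Put $\Phi=f_x+Nf$. We have
\[
(\mH_\Lambda^{-1})_{00}=\max_{h\in\R^\Lambda}\big(2h_0-h^T\mH_\Lambda h\big).
\]
For a fixed finitely supported $h$, the right-hand expression converges to
\begin{equation}\label{var}
2h_0-\av{\Phi|\hat h|^2}=\av{1/\Phi}-\av{\Phi\,|\hat h-1/\Phi|^2}.
\end{equation}
Cosine polynomials are dense in the even part of $L^2(\Phi\,d\theta)$. So the lower limit of $(\mH_\Lambda^{-1})_{00}$ is at least $\av{1/\Phi}$.

For the upper limit, let $h^\Lambda$ be the maximizer. Since $\mA_\Lambda\ge(\min f_x)\mI$, these vectors are bounded in $\ell^2$. Pass to a subsequence that realizes the upper limit and along which $h^\Lambda$ converges weakly to some $h$. The form $(h^\Lambda)^T\mA_\Lambda h^\Lambda$ is at least $\sum(h^\Lambda_{k+1}-ah^\Lambda_k)^2/q$, summed over $k,k+1\in\Lambda$. By Fatou's lemma, its lower limit is at least $\av{f_x|\hat h|^2}$.

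Let $u$ be as in (\ref{Tu}), and let $c$ be a finitely supported real sequence. For large $\Lambda$, the variable $c\cdot u$ is a function of $v_\Lambda$, so
\[
(h^\Lambda)^T\mJ_\Lambda h^\Lambda\ge2E[(h^\Lambda\cdot\sigma)(c\cdot u)]-E(c\cdot u)^2 .
\]
The right side converges to $2\operatorname{Re}\av{B_u\overline{\hat h}\,\hat c}-\av{S_u|\hat c|^2}$. Since $B_u$ and $S_u$ are bounded, the resulting bound on the lower limit extends to all real $c\in\ell^2$. The choice $\hat c=\hat h\,\mathbf 1_{\{T_u>0\}}$ gives the bound $\av{\max(T_u,0)|\hat h|^2}$. Letting $T_u\to f$ a.e.\ and using Fatou's lemma, we obtain
\[
\liminf\,(h^\Lambda)^T\mJ_\Lambda h^\Lambda\ge\av{f|\hat h|^2}.
\]
The upper limit of $(\mH_\Lambda^{-1})_{00}$ is therefore at most $2h_0-\av{\Phi|\hat h|^2}$, which is at most $\av{1/\Phi}$ by (\ref{var}). \qed

\subsection{Proof of Corollaries \ref{C3}, \ref{C4}}\label{pC}
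For Corollary \ref{C3}, take the noise given by Theorem \ref{T2} with $l=1$, $S=1$ and $f=2+|\theta|$. Suppose that the off-diagonal blocks of $\mH_\Lambda$ have bounded rank. Since $\mA_\Lambda$ is tridiagonal, the same holds for $\mJ_\Lambda$. Letting $\Lambda\uparrow\Z$, the Hankel matrix of the Fourier coefficients of $f$ has finite rank. By Kronecker's theorem, $f$ is then a rational function of $e^{i\theta}$. This is false for $2+|\theta|$.

For Corollary \ref{C4}, use Step 1 of Section \ref{pT2a} with $l=1$, $S=R=1$, $\delta=\epsilon/8$ and all $t_n=1$. Let $P_n$ have degree $n+1$ and nonzero coefficients, and let it be so close to $(\mu_{n+1}-\mu_n)^{1/2}z^{n+1}$ that
\[
\big\|\mM_{[0,k]}(P_n)-(\mu_{n+1}-\mu_n)\operatorname{diag}(\mathbf 1_{\{j\ge n+1\}})_{0\le j\le k}\big\|\le\delta_n\qquad\text{for all }k .
\]
Condition (\ref{summ}) holds because $(\mu_n)$ is bounded. Also $\mJ_\Lambda(X^0)=\mI/(1-s)$ is within $\delta$ of $\mI$. So (\ref{series}) gives
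\[
\|\mJ_{[0,k]}-\operatorname{diag}(\mu_0,\dots,\mu_k)\|\le3\delta\le\epsilon .
\]
Since $\mu_j\ge1$, the matrix $\mH_{[0,k]}$ lies between $1-\epsilon$ and $1+\epsilon$ times $\mA_{[0,k]}+\operatorname{diag}(\mu_0,\dots,\mu_k)$. The latter is the information matrix for independent Gaussian measurement errors with variances $1/\mu_j$, and its filtering information is $J_k'$ by the Kalman recursion. Inverting and taking the last diagonal entry completes the proof. \qed

\end{document}
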